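# Mixing bets by tangent lines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Schmidt (2025) showed that an agent with maxmin, variational, or concave smooth second-order preferences splits a bet between an event and its complement only at odds that correspond to her belief interval. Mixing recovers the whole interval for maxmin preferences. It does so at large stakes for variational preferences with a continuously differentiable convex cost, and in the limit of large stakes for smooth preferences with ambiguity aversion bounded away from zero. This note derives these results from one factorization and three elementary inequalities, with explicit bounds on the stakes. It also corrects the original statements in some degenerate and boundary cases.

## 1 Introduction

Mixing bets measure how much ambiguity a person perceives about a single event. Their validity rests on a description of the optimal bet in each of the main models of ambiguity aversion. Schmidt (2025) obtains this description through a case analysis of the worst-case belief, first-order conditions, and a limit theorem for smooth preferences. This note gives a shorter, self-contained proof that needs only the tangent-line inequality and one-variable calculus.

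### 1.1 Three Models and Their Belief Interval

Let $v(p)$ be the expected utility of an act when an event $E$ has probability $p$. Maxmin preferences (Gilboa and Schmeidler, 1989), variational preferences (Maccheroni et al., 2006), and smooth second-order preferences (Klibanoff et al., 2005) value the act by

$$\min_{p\in B} v(p),\qquad \min_{p\in B}\,[v(p)+c(p)],\qquad \mathbb E_{p\sim\mathbb P}\,\phi(v(p)),$$

respectively. The *belief interval* $B=[a,b]\subseteq[0,1]$ is the set of priors, the domain of the cost $c$, or the support of $\mathbb P$. Beliefs are *ambiguous* if $a<b$.

### 1.2 The Bet in Product Form

Given odds $q\in[0,1]$, the agent picks $x\in[0,1]$. Her chance of winning a prize $w$ is $xq$ on $E$ and $(1-x)(1-q)$ on $E^c$. If she does not win, she gets $0$. Write

$$r=1-q,\qquad \Delta=u(w)-u(0)>0,\qquad z=z(r)=u(0)+\Delta r(1-r),$$

where $u$ is her utility function. We call $\Delta$ the *stake*. Her expected utility under belief $p$ is $u(0)+\Delta[px(1-r)+(1-p)(1-x)r]$, which equals

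$$v(x,p)=z+\Delta\,(x-r)(p-r). \tag{1}$$

### 1.3 Illustration: Two Ways to Cancel the Bet

Either factor in (1) can vanish. The *full hedge* $x=r$ yields $z$ under every belief, and the belief $p=r$ yields $z$ for every choice.

The second fact solves the variational model. For $r\in B$, no choice is worth more than $z+c(r)$, and the tangent to $c$ at $r$ shows which real $x$ attains this value.

The first fact handles the smooth model. By the tangent to $\phi$ at $z$, leaving the full hedge can pay only in the direction favored by the mean belief. If ambiguity aversion is bounded away from zero, the gains from leaving it are also capped, while the losses grow with the stake. Large stakes therefore force the agent close to the full hedge.

### 1.4 Results

Theorem 1 collects Schmidt's identification results under the regularity assumptions of Section 2. Mixing occurs only for $r\in B$. The mixing values span $B$ for maxmin preferences at any stake, and for variational preferences at large stakes. For smooth preferences with ambiguity aversion bounded away from zero, each interior point of $B$ induces mixing at large stakes. Lemmas 1 to 5 give the best responses and are numbered like their counterparts in the source.

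Three of the original statements need a qualification.

- For variational preferences, the best response at an endpoint of $B$ need not be unique. Lemma 3 gives the whole set of best responses and the exact set of mixing values.
- For smooth preferences, concavity alone does not make the best response a continuous function. Lemma 4 gives a necessary and sufficient condition, which every strictly concave $\phi$ meets.
- Ambiguous beliefs need not produce two mixing values at a given stake. Sections 2.3 and 2.4 give counterexamples, and Theorem 1(C) gives conditions under which they do.

### 1.5 Related Literature

The mechanism and the identification results are due to Schmidt (2025). The inclusion in $B$ and the test for ambiguity appear as Theorems 1 and 2 in the October 2019 preprint. I know of no other proof of the full set of results. Two routine steps are kept from Schmidt's treatment of smooth preferences: dominance outside $B$, and the passage from concavity to a unique and continuous best response.

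The remaining tools are classical. By (1), a mixing bet is a position $x-r$ in an asset with price $r$, so the maxmin result is a form of the no-trade interval of Dow and Werlang (1992). The supporting-line step is the equality case of Fenchel's inequality (Rockafellar, 1970, Theorem 23.5). The values of $r$ at which the full hedge is optimal correspond to the subjective beliefs of Rigotti et al. (2008). That a position follows the sign of its mean excess return goes back to Arrow (1971); see Gollier (2011) for smooth preferences. The cap on gains is an instance of comparison with exponential utility, as in Pratt (1964). The contribution here is to show that these ideas replace the longer arguments. None of the cited results is assumed.

Section 2 treats ambiguity aversion and Section 3 maxmax preferences. Section 4 compares the proofs, which are given in the appendix.

## 2 Best Responses under Ambiguity Aversion

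For fixed $r$ and $\Delta$, let $U(x)$ be the value of the choice $x$, and let $X(r)$ be the set of maximizers of $U$ on $[0,1]$. The following definition is Schmidt's, written in terms of $r$.

**Definition 1 (mixing interval).** A number $r\in[0,1]$ is a *mixing value* if $X(r)$ is neither $\{0\}$ nor $\{1\}$. The *mixing interval* $M$ is the closed convex hull of the mixing values.

Statements about large $\Delta$ hold preferences fixed and vary the prize. Such prizes exist if $u$ is unbounded above.

**Theorem 1.** *Let preferences satisfy one of Assumptions 1 to 4 below, with belief interval $B=[a,b]$.*

*(A) The only best response is $1$ for $r<a$ and $0$ for $r>b$. Hence $M\subseteq B$, and two distinct mixing values imply ambiguous beliefs. If $a=b$, then $M=B$.*

*(B) Let $a<b$. For maxmin preferences, $M=B$ at every stake. For variational preferences, $M=B$ for all sufficiently large $\Delta$. For smooth preferences with $-\phi''/\phi'$ bounded away from zero, each $r\in(a,b)$ is a mixing value for all sufficiently large $\Delta$.*

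*(C) Let $a<b$. At every stake, the mixing values contain an interval of positive length if preferences are maxmin, variational with $c$ vanishing somewhere in $(a,b)$, or smooth with $\phi$ not affine on any neighborhood of $z(\mathbb E\,p)$.*

### 2.1 Dominance and Subjective Expected Utility

**Assumptions 1 (SEU).** $B=\{a\}$ and $U(x)=v(x,a)$.

**Lemma 1 (dominance).** *Under any of Assumptions 1 to 4, $X(r)=\{1\}$ for $r<a$ and $X(r)=\{0\}$ for $r>b$. If $a=b$, then $X(a)=[0,1]$.*

This settles the case $a=b$ in every model. For the rest of Section 2, let $a<b$.

### 2.2 Maxmin Preferences

**Assumptions 2 (maxmin).** $U(x)=\min_{p\in B}v(x,p)$.

**Lemma 2 (maxmin).** *Under Assumptions 2, $X(r)=\{r\}$ for $a<r<b$, and $M=B$.*

### 2.3 Variational Preferences

**Assumptions 3 (variational).** $U(x)=\min_{p\in B}[v(x,p)+c(p)]$, where $c:B\to[0,\infty)$ is convex and continuously differentiable, with $\min c=0$.

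Schmidt also requires strict convexity and a continuous second derivative. Neither is needed for the next lemma, so it covers maxmin preferences as the case $c=0$. Write $\operatorname{clip}(y)=\min\{1,\max\{0,y\}\}$.

**Lemma 3 (variational).** *Under Assumptions 3, define the continuous function $f(r)=\operatorname{clip}\big(r-c'(r)/\Delta\big)$ on $B$. Then*

$$X(r)=\begin{cases}[f(a),1]&\text{if } r=a,\\ \{f(r)\}&\text{if } a<r<b,\\ [0,f(b)]&\text{if } r=b.\end{cases} \tag{2}$$

*In particular:*

*(i) For $r\in B$, the full hedge is a best response if and only if $c(r)=0$.*

*(ii) A point $r\in(a,b)$ is a mixing value if and only if*
$$c'(r)/\Delta<r<1+c'(r)/\Delta .$$
*At $r=a$ the criterion is the right inequality alone, and at $r=b$ the left one alone.*

*(iii) Where both inequalities hold, $f(r)=r-c'(r)/\Delta$.*

*(iv) $M=B$ whenever $\Delta>\max\{-c'(a)/(1-a),\ c'(b)/b\}$.*

If $0<a<b<1$, part (ii) shows that at large stakes every point of $B$ is itself a mixing value. This fails if $a=0$ and $c'(0)>0$, or if $b=1$ and $c'(1)<0$. For twice continuously differentiable $c$ there are no other exceptions, since otherwise $c'(r)/r$ and $-c'(r)/(1-r)$ are bounded above on $(a,b)$.

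Theorem 1(C) needs some condition on $c$. Fix $\Delta$ and take $c(p)=\Delta(p-a)+(p-a)^2$, which meets Schmidt's assumptions. Then $f=0$, so $a$ is the only mixing value although $a<b$.

### 2.4 Smooth Second-Order Preferences

**Assumptions 4 (smooth).** $U(x)=\mathbb E\,\phi(v(x,p))$, where $p\sim\mathbb P$ and $\mathbb P$ has support $B$. The function $\phi$ is strictly increasing, concave, and twice continuously differentiable on an interval containing the range of $u$.

Write $h^\pm=\max\{\pm h,0\}$ and set

$$m=\mathbb E\,p,\qquad d(r)=\min\{\mathbb E(p-r)^+,\ \mathbb E(p-r)^-\}.$$

Because the support is $[a,b]$, we have $a<m<b$, and $d>0$ on $(a,b)$.

**Lemma 4 (smooth).** *Under Assumptions 4, $X(r)=\{1\}$ for $r\le a$ and $X(r)=\{0\}$ for $r\ge b$. Moreover:*

*(i) Every $x\in X(r)$ satisfies $x\ge r>0$ if $a<r<m$, and $x\le r<1$ if $m<r<b$. Also $m\in X(m)$, so $m\in M$.*

*(ii) If $-\phi''/\phi'\ge\alpha$ for a constant $\alpha>0$, then for $r\in(a,b)$ every $x\in X(r)$ satisfies*
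$$|x-r|\le\frac1{\alpha\,\Delta\,d(r)} .$$
*Thus $r$ is a mixing value once $\alpha\,\Delta\,d(r)\min\{r,1-r\}>1$.*

*(iii) The best response is single-valued and continuous on $[0,1]$ if and only if $\phi$ is not affine on any neighborhood of $z(m)$.*

Schmidt's assumptions admit a linear $\phi$. Such an agent has SEU preferences with belief $m$. Her response jumps from $1$ to $0$ at $m$, which is her only mixing value. So Theorem 1(C) also needs some condition on $\phi$.

## 3 Ambiguity Seeking

In a *separated* mixing bet, the agent chooses once from $[r,1]$ and once from $[0,r]$. Identity (1) gives Schmidt's result for this design as well.

**Assumptions 5 (maxmax).** $U(x)=\max_{p\in B}v(x,p)$.

**Lemma 5 (maxmax).** *Under Assumptions 5, the best choice from $[r,1]$ is $1$ if $r<b$ and $r$ if $r>b$. The best choice from $[0,r]$ is $0$ if $r>a$ and $r$ if $r<a$.*

## 4 Discussion

For variational preferences, the original proof finds the worst-case belief for each $x$, distinguishes three cases by its location, and differentiates it with respect to $x$. Inequality (3) below replaces all of this by evaluating the minimand at $p=r$.

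For smooth preferences, the original proof studies first-order conditions at both corners. It then converts growing stakes into a sequence of preferences and invokes their convergence to maxmin preferences (Klibanoff et al., 2005, Proposition 3). Inequality (4) replaces the first step and inequality (5) the second.

The direct argument also says how large the stake must be. Since $d$ is continuous, Lemma 4(ii) shows that, when ambiguity aversion is bounded away from zero, responses lie within $O(1/\Delta)$ of the full hedge, uniformly on compact subsets of $(a,b)$.

## Appendix: Proofs

**Proof of Lemma 1.** If $r<a$, then by (1) $v(x,p)$ is strictly increasing in $x$ for every $p\in B$. Strict monotonicity survives adding $c(p)$ and taking an attained minimum. It also survives applying $\phi$ and taking an expectation. Thus $X(r)=\{1\}$. The case $r>b$ is symmetric. If $a=b=r$, then $U$ is constant. ∎

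**Proof of Lemma 2.** For $a<r<b$ and $x\ne r$, the product in (1) is negative at $p=a$ or at $p=b$, so $U(x)<z=U(r)$. Hence $M$ contains $(a,b)$. It is closed, and lies in $B$ by Lemma 1. ∎

**Proof of Lemma 3.** Fix $r\in B$ and use (1) to define $U$ for all real $x$. Taking $p=r$ gives

$$U(x)=z+\min_{p\in B}\big[c(p)-\Delta(r-x)(p-r)\big]\ \le\ z+c(r). \tag{3}$$

Equality holds exactly when the line through $(r,c(r))$ with slope $\Delta(r-x)$ lies weakly below $c$ on $B$. By convexity, this means that the slope is at most $c'(a)$ if $r=a$, equal to $c'(r)$ if $a<r<b$, and at least $c'(b)$ if $r=b$. With $y=r-c'(r)/\Delta$, the set of maximizers of $U$ on $\mathbb R$ is therefore $[y,\infty)$, $\{y\}$, or $(-\infty,y]$, respectively.

As a minimum of affine functions, $U$ is concave. It thus increases strictly to the left of this set and decreases strictly to its right. So $X(r)$ is the image of the set under $\operatorname{clip}$, which is (2).

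The other claims are read off from (2). Since $a<1$ and $b>0$, the relation $r\in X(r)$ means $c'(a)\ge0$, $c'(r)=0$, or $c'(b)\le0$, respectively. Each says that $r$ minimizes $c$, which gives (i). The two inequalities in (ii) say $f(r)>0$ and $f(r)<1$, which gives (ii) and (iii). The bound in (iv) makes both $a$ and $b$ mixing values by (ii), so $M=B$ by Lemma 1. ∎

**Proof of Lemma 4.** The argument for Lemma 1 extends to $r=a$, since $v(x,a)$ is then constant in $x$ and $\mathbb P(p>a)>0$. It extends to $r=b$ in the same way.

Fix $r\in(a,b)$ and $x\in X(r)$, and put $h=\Delta(x-r)(p-r)$. Since $U(r)=\phi(z)$, optimality gives

$$\mathbb E\,[\phi(z+h)-\phi(z)]\ge0 .$$

Also $\phi'(z)>0$, because $\phi$ is concave and strictly increasing and $z<u(w)$.

(i) The tangent-line inequality is

$$\phi(z+h)-\phi(z)\le\phi'(z)\,h. \tag{4}$$

Taking expectations yields $(x-r)(m-r)\ge0$, which is the first claim. For $r=m$, every choice in $[0,1]$ has $\mathbb E\,h=0$, so by (4) none beats the full hedge.

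(ii) For $h\ge0$, integrating $\phi'\le-\phi''/\alpha$ from $z$ to $z+h$ gives

$$\phi(z+h)-\phi(z)\le\frac{\phi'(z)-\phi'(z+h)}{\alpha}\le\frac{\phi'(z)}{\alpha}. \tag{5}$$

Using (4) for $h<0$, we get $\phi(z+h)-\phi(z)\le\phi'(z)(1/\alpha-h^-)$ for either sign of $h$. Taking expectations,

$$1/\alpha\ \ge\ \mathbb E\,h^-\ \ge\ \Delta\,|x-r|\,d(r).$$

This is the stated bound. If it is below $\min\{r,1-r\}$, then $0<x<1$.

(iii) Suppose some $X(r)$ has more than one element, so that $r\in(a,b)$. As $U$ is concave, $X(r)$ is an interval. Pick an interior point $x\ne r$ of it. Then $U'(x)=U''(x)=0$. We may differentiate under the expectation, because the integrand is twice continuously differentiable on the compact set $[0,1]\times B$. Thus

$$0=U''(x)=\Delta^2\,\mathbb E\big[(p-r)^2\phi''(v(x,p))\big].$$

Since $\phi''$ is continuous and nonpositive and $\mathbb P$ has support $B$, it follows that $\phi$ is affine on $v(x,B)$, which is a neighborhood of $z(r)$. Then $0=U'(x)=\Delta\phi'(z)(m-r)$, so $r=m$. Hence $\phi$ is affine near $z(m)$.

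Conversely, let $\phi$ be affine near $z(m)$. At $r=m$, inequality (4) is then an equality for all $x$ near $m$, and all these choices are optimal.

Finally, if the best response is always unique, it is continuous. Indeed, $U$ is jointly continuous in $(x,r)$. So if $r_n\to r$, every limit point of the best responses at $r_n$ is optimal at $r$, and they converge by compactness of $[0,1]$. ∎

**Proof of Theorem 1.** Part (A) is Lemma 1. Part (B) consists of Lemmas 2, 3(iv), and 4(ii). In each case of (C), the best response is a continuous function on $(a,b)$ that equals $r$ at some interior point. This is any point for maxmin preferences (Lemma 2), a zero of $c$ for variational preferences (Lemma 3), and $m$ for smooth preferences (Lemma 4). Near that point the response stays in $(0,1)$. ∎

**Proof of Lemma 5.** By (1), $U$ is affine on $[r,1]$ with slope $\Delta(b-r)$, and affine on $[0,r]$ with slope $\Delta(a-r)$. The signs of the slopes give the claim. ∎
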